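\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tmin}{\tau_{\mathrm{min}}}
\newcommand{\tave}{\tau_{\mathrm{ave}}}
\newcommand{\tper}{\tau_{\mathrm{per}}}
\newcommand{\Smin}{\mathcal S_{\mathrm{min}}}
\newcommand{\Save}{\mathcal S_{\mathrm{ave}}}

\begin{document}

\title{A SHARP CYCLE PRINCIPLE FOR THE DWELL TIMES OF DISCRETE-TIME SWITCHED LINEAR SYSTEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Growth along the walks of a weighted digraph is decided by its cycles when the weights are scalars, but not when they are matrices. We find the sharp replacement. For a switched linear system in dimension $N$ with Schur stable subsystems, on any switching digraph, the periodic signals that visit each subsystem at most $N$ times per period determine the smallest minimum dwell time up to $C_N(1+1/\delta)$. Here $e^{-\delta}$ is the largest spectral radius of a subsystem, and the constant, which is not explicit, depends only on $N$. Neither the number $N$ nor the order $1/\delta$ can be lowered. A similar formula gives the average dwell time when the digraph is strongly connected and the subsystems are invertible with no common invariant subspace. We deduce that, along every analytic family with $\delta\to0$, the smallest minimum dwell time is $\delta^{-1}(\nu\ln\delta^{-1}+\nu'\ln\ln\delta^{-1}+O(1))$. For subsystems $e^{-\delta}B_i$ with fixed, possibly defective $B_i$, we identify the leading coefficients of both dwell times. For invertible non-derogatory $B_i$ they are maximum cycle ratios of an explicit graph on the Jordan vectors.
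\end{abstract}

\section{Introduction}

Switching between stable linear systems can destroy stability, and slow switching restores it. Slowness is measured by the shortest interval between switchings \cite{Morse} or by the average interval \cite{HM}. We write $\tmin$ and $\tave$ for the thresholds above which these two constraints guarantee stability. They can be approached through linear matrix inequalities \cite{GC,Chesi}, invariant polytopes \cite{CGPS} and multiple Lyapunov norms \cite{PEDJ,DT}, but these tools say little about which features of a system determine them.

The graph-based method of Karabacak \cite{Kar} is more explicit. The admissible switchings form a digraph, each edge is weighted using eigenvalues and eigenvectors, and the maximum cycle ratio bounds the dwell time. \.Ilhan and Karabacak \cite{IK} carried the method over to discrete time and to defective subsystems, and Agarwal \cite{Ag1,Ag2} developed it further. It is pointed out in \cite{IK} that the smallest dwell times are not known in terms of subsystem properties. That paper also asks about the role of the digraph and about dwell times for a prescribed convergence rate.

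These graph conditions are only sufficient. They replace matrices by norms and then cut a walk into cycles. The steps cannot be taken in the other order, because two stable cycles may combine into an unstable closed walk. So the method raises a basic question: \emph{which closed walks take the place of cycles when the matrices are kept?}

The Berger--Wang formula \cite{BW} and its graph versions \cite{Dai,Koz} show that closed walks suffice, but do not bound their length. For unconstrained products of $N\times N$ matrices, Bochi \cite{Bochi} showed that words of length at most $2^N-1$ give the growth rate up to a factor depending on $N$. Later versions use lengths that are polynomial, though more than linear, in $N$ \cite{BF,Br}. They apply to a digraph with $M$ nodes after a lift to dimension $MN$, but then both the constant and the number of visits to a node depend on $M$.

In this paper, a closed walk is called \emph{$N$-simple} if it visits each node at most $N$ times. We prove the following.
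\begin{itemize}
\item On every digraph weighted by $N\times N$ matrices, some $N$-simple closed walk attains the maximal growth up to one constant factor over its whole length. The factor depends only on $N$ (Theorem~\ref{th:cycle}). With one node, this is Bochi's inequality with the optimal word length $N$.
\item $N$-simple periodic signals determine $\tmin$ up to an error controlled by $N$ and the spectral radii, whatever the digraph, the eigenvectors and the Jordan structure. If all switchings are allowed, $N$ switchings per period suffice (Theorem~\ref{th:min}). They also determine $\tave$ for invertible irreducible families on strongly connected digraphs (Theorem~\ref{th:ave}).
\item Along every analytic family approaching the stability boundary, $\tmin$ obeys one asymptotic law (Theorem~\ref{th:law}). For uniformly damped families $e^{-\delta}B_i$ we find the exact leading coefficients of both dwell times (Theorems~\ref{th:jmin} and~\ref{th:jave}). Equivalently, we find these coefficients for a fixed system whose prescribed convergence rate approaches that of its slowest subsystem.
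\end{itemize}
The algebraic input is a nilpotency theorem of Ufnarovskij and Chekanu \cite{Uf,Ch}, whose short proof we include. The step that removes the dependence on the digraph is the choice of a discount factor in the proof of Theorem~\ref{th:cycle}.

Section~\ref{sec:graph} contains the cycle principle and the definition of the Jordan graph. The two dwell times are treated in Sections~\ref{sec:min} and~\ref{sec:ave}. Section~\ref{sec:ex} gives examples, including those that prove sharpness, and Section~\ref{sec:conc} lists what remains open.

\textbf{Notation:} $\|\cdot\|$ is the spectral norm, $\rho$ the spectral radius and $\Lambda^k$ the $k$th exterior power. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\section{Switched Systems and Matrix-Weighted Graphs}
\label{sec:graph}

Let $A_1,\dots,A_M\in\mathbb R^{N\times N}$ be Schur stable and not all nilpotent. Let $\mathcal G$ be a digraph on $\{1,\dots,M\}$ with no loops and at least one cycle. We study
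\begin{equation}
\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t),\qquad t=0,1,\dots,
\end{equation}
where $\sigma$ switches only along edges of $\mathcal G$. As in \cite{IK}, $\Smin[\tau]$ is the set of such signals whose dwell intervals all have length at least $\tau$. The set $\Save[\tau,N_0]$ consists of those whose number $N_\sigma(t)$ of switchings in $[0,t)$ is at most $N_0+t/\tau$ for all $t$.

The system is \emph{stable} on a set of signals if all corresponding solutions tend to zero. Then $\tmin$ is the least integer $\tau\ge1$ giving stability on $\Smin[\tau]$, and $\tave$ is the infimum of the real $\tau>0$ giving stability on $\Save[\tau,N_0]$ for every $N_0$. Put
\[
\delta_i=-\ln\rho(A_i),\qquad \delta=\min_i\delta_i,\qquad
\delta_{\mathcal G}=\min_{\text{cycles }\mathcal C}\ \max_{i\in\mathcal C}\delta_i\ \ge\delta,\qquad L=\ln\frac1\delta .
\]

A periodic signal $w$ is given by a closed walk $i_1,\dots,i_n,i_1$ and dwell times $t_1,\dots,t_n\ge1$. We write
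\[
n(w)=n,\qquad T(w)=t_1+\dots+t_n,\qquad \Phi_w=A_{i_n}^{t_n}\cdots A_{i_1}^{t_1}.
\]
It is $N$-simple if no node occurs more than $N$ times among $i_1,\dots,i_n$. If $\rho(\Phi_w)\ge1$, some solution under $w$ does not tend to zero.

\subsection{The cycle principle}

In this subsection the digraph is any finite digraph, and loops are allowed. Each edge carries a bounded set of complex $N\times N$ matrices, its \emph{labels}. A \emph{labelled walk} $w$ of length $|w|$ chooses a label at each step, and $X_w$ is their product from right to left. The growth rate is
\[
R=\lim_{n\to\infty}\ \sup_{|w|=n}\|X_w\|^{1/n}.
\]
For a single loop with label set $\Sigma$, this is the joint spectral radius $R(\Sigma)$. If each label is a linear combination of the labels of a second weighting on the same edge, with coefficients of total modulus at most $C$, then $R\le CR'$. We use the Berger--Wang formula
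\begin{equation}
\label{eq:bw}
R=\sup\{\rho(X_w)^{1/|w|}: w\text{ closed}\}.
\end{equation}
It follows from \cite{BW} by replacing each label $X$ of an edge $(i,j)$ by $e_je_i^T\otimes X$, as in \cite{Koz}.

\begin{theorem}
\label{th:cycle}
For every $N$ there is $c_N\in(0,1)$ with the following property. Every finite digraph with bounded sets of $N\times N$ labels and $R>0$ has an $N$-simple closed labelled walk $w$ such that
\[
\rho(X_w)\ge c_N\,R^{|w|}.
\]
\end{theorem}

We need two lemmas. The first is due to Ufnarovskij \cite{Uf} and Chekanu \cite{Ch}. The use of extremal infinite words follows \cite{BBL}.

\begin{lemma}
\label{lem:nil}
If all products of at most $N$ of the $N\times N$ matrices $Y_1,\dots,Y_d$, with repetitions allowed, are nilpotent, then all sufficiently long products are zero.
\end{lemma}
\begin{proof}
Call an infinite word $\omega_1\omega_2\dots$ \emph{alive} for a vector $x$ if $Y_{\omega_n}\cdots Y_{\omega_1}x\neq0$ for all $n$. Suppose that there are arbitrarily long nonzero products. By K\"onig's lemma, some basis vector has an alive word.

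The alive words of any $x$ form a closed set. When it is nonempty, let $\ell(x)$ be its lexicographically largest element. A word that is alive for a linear combination is alive for one of its terms. Hence vectors with distinct values of $\ell$ are linearly independent, and $\ell$ takes at most $N$ values.

If $\ell(x)=\omega_1\omega_2\dots$, then $\ell(Y_{\omega_1}x)=\omega_2\omega_3\dots$. The set of values is therefore shift invariant, and contains a periodic word of period at most $N$. This word is alive for some vector, so the product over its period is not nilpotent, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:bochi}
There is $K=K(N)\ge1$ such that every bounded set $\Sigma$ of $N\times N$ matrices satisfies
\[
R(\Sigma)\le K\sup\{\rho(Y_n\cdots Y_1)^{1/n}:\ n\le N,\ Y_j\in\Sigma\}.
\]
\end{lemma}
\begin{proof}
We use a standard compactness argument. If the lemma fails, there are sets $\Sigma_q$ with $R(\Sigma_q)=1$ for which the supremum tends to zero. In the norm $|x|=\sup_v2^{-|v|}\|Y_vx\|$, where $v$ runs over all words in $\Sigma_q$ including the empty one, every element of $\Sigma_q$ has norm at most $2$. After changing to an Auerbach basis of this norm, the elements have spectral norm at most $2N$.

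Along a subsequence, the closures of the $\Sigma_q$ then converge in the Hausdorff metric to a compact set $\Sigma$. All products of at most $N$ elements of $\Sigma$ are nilpotent. Apply Lemma~\ref{lem:nil} to a finite subset of $\Sigma$ with the same linear span. For some $n$, all products of length $n$ in $\Sigma$ vanish. For large $q$, those in $\Sigma_q$ have norm at most $1/2$. This contradicts $R(\Sigma_q)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cycle}]
Scale the labels so that $R=1$. Put
\[
\gamma=(2K^{N+1})^{-N},\qquad \theta=K\gamma^{1/N},
\]
so that $\theta<1$ and $\theta^{N+1}=\gamma/2$. For $0<z\le1$ define
\[
\varphi(z)=\sup\{z^{|w|}\rho(X_w): w\text{ closed}\}.
\]
Since $\rho(X_w)\le1$, we have $\varphi(z)\le z$ and $\varphi$ is continuous on $(0,1)$. Also $\varphi(z)\to\varphi(1)$ as $z\to1$.

We claim that if $\varphi(z)\le\gamma$ and a closed walk $w$ visits some node $k$ times, then
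\begin{equation}
\label{eq:visits}
z^{|w|}\rho(X_w)\le\theta^k .
\end{equation}
Start $w$ at that node, which does not change $\rho(X_w)$. Cut it into closed walks $w_1,\dots,w_k$ based there, and let $Y_s=z^{|w_s|}X_{w_s}$. Every product of the $Y_s$ comes from a closed walk, so its spectral radius is at most $\gamma$. Lemma~\ref{lem:bochi} gives $R(\{Y_1,\dots,Y_k\})\le\theta$, and (\ref{eq:visits}) follows.

If the digraph has $M$ nodes, each closed walk visits some node at least $|w|/M$ times. Thus $\varphi(1)\le\gamma$ would give $R\le\theta^{1/M}<1$ by (\ref{eq:bw}) and (\ref{eq:visits}). Hence $\varphi(1)>\gamma$, and there is $z<1$ with $\varphi(z)=\gamma$. Choose a closed walk with $z^{|w|}\rho(X_w)>\gamma/2=\theta^{N+1}$. By (\ref{eq:visits}) it is $N$-simple, and $\rho(X_w)>\gamma/2$. Take $c_N=\gamma/2$.
\end{proof}

We will often use the theorem in the following form:
\begin{equation}
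\label{eq:use}
\rho(X_w)\le Q^{|w|}\ \text{ for all $N$-simple closed }w\quad\Longrightarrow\quad R\le Q/c_N .
\end{equation}

\subsection{Changing one dwell interval}

For an $N\times N$ matrix put $\chi_k(X)=\tr\Lambda^kX$, $1\le k\le N$. Up to sign, these are the coefficients of the characteristic polynomial, so
\begin{equation}
\label{eq:chi}
|\chi_k(X)|\le2^N\rho(X)^k,\qquad \rho(X)\le2\max_k|\chi_k(X)|^{1/k}.
\end{equation}
As a function of one dwell time $t$, spent in subsystem $i$, the quantity $\chi_k(\Phi_w)$ has the form $\tr(XD^t)$ with $D=\Lambda^kA_i$. The size of $D$ is at most $r:=2^N$.

\begin{lemma}
\label{lem:shift}
Let $f(t)=\tr(XD^t)$, where $D$ has size at most $r$ and $\rho(D)\le1$. For every integer $m\ge1$,
\begin{align}
|f(t)|&\le\big((1+\rho(D)^m)^r-1\big)\max_{t-rm\le s<t}|f(s)|&&(t>rm),\label{eq:shorten}\\
|f(t)|&\le(1+2t/m)^r\max_{1\le s\le rm}|f(s)|&&(t\ge1).\label{eq:shrink}
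\end{align}
\end{lemma}
\begin{proof}
Inequality (\ref{eq:shorten}) follows from the Cayley--Hamilton identity for $D^m$. For (\ref{eq:shrink}), write $t=s+qm$ with $1\le s\le m$, and let $\zeta_0,\zeta_1,\dots$ be the eigenvalues of $D^m$. Newton interpolation gives
\[
D^{qm}=\sum_h d_h\prod_{l<h}(D^m-\zeta_lI),
\]
where $h$ is less than the size of $D$. The divided differences $d_h$ of $z^q$ satisfy $|d_h|\le\binom qh$. Hence $D^{qm}$ is a polynomial in $D^m$ of degree less than $r$, whose coefficients have total modulus at most $\sum_{h<r}(2q)^h\le(1+2q)^r$.
\end{proof}

\subsection{Definition of the Jordan graph}
\label{sub:jordan}

Fix real matrices $B_1,\dots,B_M$ with $\max_i\rho(B_i)=1$. We will apply our results to $A_i=e^{-\delta}B_i$. This covers the prescribed rate problem. Indeed, if a system has matrices $\rho_{\max}B_i$, then stability of $e^{-\delta}B_i$ says that its solutions are $o((e^\delta\rho_{\max})^t)$.

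Let $E_{i,\lambda}$ be the spectral projection of $B_i$ for the eigenvalue $\lambda$. Label the edges leaving $i$ by
\[
X_{i,\lambda,k}=(B_i-\lambda I)^kE_{i,\lambda},\qquad 0\le k<N,\quad(\lambda,k)\ne(0,0).
\]
Then, for $t\ge1$,
\begin{equation}
\label{eq:expand}
B_i^t=\sum_{\lambda,\ k\le t}\binom tk\lambda^{t-k}X_{i,\lambda,k}.
\end{equation}
A label is \emph{peripheral} if $|\lambda|=1$. Its \emph{gain} is $k$ if it is peripheral, and $0$ otherwise. Let $\mu_J$ be the supremum of the mean gain per step over closed labelled walks with non-nilpotent product. Let $\nu_J$ be the same supremum over walks with only peripheral labels. Empty suprema are $0$. Such a walk can be repeated until its product has nonzero trace.

Now choose a Jordan basis of each $B_i$, and let $P_i$ have these vectors as columns. The \emph{Jordan graph} $\mathcal J$ has the $MN$ Jordan vectors as nodes. It has two kinds of edges, each with a pair of weights $(\omega^+,\omega^-)$:
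\begin{itemize}
\item A \emph{chain edge} leads from a Jordan vector $p$ of $B_i$ to $(B_i-\lambda I)p$, when this is nonzero. Its weights are $(1,0)$ if $|\lambda|=1$, and $(0,0)$ otherwise.
\item A \emph{switching edge} leads from column $k$ of $P_i$ to column $l$ of $P_j$, when $(i,j)$ is an edge of $\mathcal G$ and $(P_j^{-1}P_i)_{lk}\ne0$. Its weights are $(0,1)$.
\end{itemize}
Let $\mathcal J_1$ be the subgraph on the vectors with $|\lambda|=1$. The maximum cycle ratio is the maximum of $\omega^+(\mathcal C)/\omega^-(\mathcal C)$ over cycles, or $0$ if there is none. It can be computed by the algorithms in \cite{Das}. Recall that a matrix is \emph{non-derogatory} if it has one Jordan block for each eigenvalue.

\begin{lemma}
\label{lem:jordan}
If all $B_i$ are non-derogatory, then $\nu_J$ is the maximum cycle ratio of $\mathcal J_1$. If they are also invertible, then $\mu_J$ is the maximum cycle ratio of $\mathcal J$.
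\end{lemma}
\begin{proof}
In the Jordan bases, the trace of a labelled product is a sum over closed walks of $\mathcal J$ with the same gain and the same number of switchings. If the trace is nonzero, such a closed walk exists. Cutting it into cycles bounds the mean gain by the maximum cycle ratio.

Conversely, follow a cycle of $\mathcal J$. Suppose that it switches from a vector $x$ to a Jordan vector $p$ of $B_j$ with eigenvalue $\lambda$, and then takes $k$ chain edges to reach $p'$. The vector $x$ has a nonzero coordinate along $p$, and $\lambda$ has only one chain. So $p=q(B_j)E_{j,\lambda}x$ for some polynomial $q$. Thus $p'=Qx$, where $Q$ is a linear combination of the $X_{j,\lambda,k'}$ with $k'\ge k$.

The product of these matrices $Q$ around the cycle fixes a nonzero vector, so one of its powers has nonzero trace. Expanding that power gives a labelled walk with nonzero trace whose mean gain is at least the ratio of the cycle. Both directions keep the same eigenvalues, so they also apply to $\mathcal J_1$.
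\end{proof}

\begin{lemma}
\label{lem:grow}
Suppose that a closed labelled walk through $i_1,\dots,i_n$ has nonzero trace and mean gain $g>0$. Let $S$ be its set of peripheral steps. For every $(x_j)_{j\in S}$ in a dense subcone of the positive orthant, there is $c>0$ with the following property. For all large $\tau$ there are integers $t_j\in[\tau x_j,\tau x_j+N]$ for $j\in S$, and $t_j\in[1,N]$ for $j\notin S$, such that
\[
\rho(B_{i_n}^{t_n}\cdots B_{i_1}^{t_1})\ge c\,\tau^{ng}.
\]
\end{lemma}
\begin{proof}
For $j\in S$ replace the $j$th label by $B_{i_j}^{s_j}E_{i_j,\lambda_j}$. By (\ref{eq:expand}), the trace becomes $\prod_j\lambda_j^{s_j}$ times a polynomial in the $s_j$. In the basis of products of binomial coefficients, the coefficient belonging to the original labels is nonzero. So the polynomial has degree at least $ng$.

Choose $x$ at which its top homogeneous part is nonzero, and put $s_j=\lceil\tau x_j\rceil$. The trace then has modulus at least $c\tau^{ng}$. Each $E_{i,\lambda}$ is a fixed combination of $I,\dots,B_i^{N-1}$, and each non-peripheral label is a fixed combination of $B_i,\dots,B_i^N$. Expand the trace and take its largest term.
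\end{proof}

\section{Minimum Dwell Time Computation}
\label{sec:min}

Let $\tper$ be the least integer $\tau\ge1$ such that $\rho(\Phi_w)<1$ for every $N$-simple periodic signal in $\Smin[\tau]$. Let $R(\tau)$ be the growth rate of $\mathcal G$ when the edges leaving $i$ have the labels $A_i^t$, $t\ge\tau$. The powers of each $A_i$ tend to zero, so $R(\tau)<1$ implies stability on $\Smin[\tau]$.

\begin{theorem}
\label{th:min}
There is a constant $C_N$, depending only on $N$, such that for all Schur stable subsystems and every digraph $\mathcal G$,
\[
\tper\le\tmin\le\tper+C_N\Big(1+\frac1{\delta_{\mathcal G}}\Big).
\]
If $\mathcal G$ is complete, the same holds with $\delta$ in place of $\delta_{\mathcal G}$ when $\tper$ is defined using only signals with at most $N$ switchings per period.
\end{theorem}
\begin{proof}
The first inequality is clear. Choose $b=b(N)$ with
\[
(1+e^{-b})^r-1<2^{-N}(c_N/2)^N .
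\]
Put $m=\lfloor b/\delta_{\mathcal G}\rfloor+1$ and $\tau=\tper+rm$. It suffices to show that $R(\tau)<1$.

Otherwise, Theorem~\ref{th:cycle} gives an $N$-simple signal $w\in\Smin[\tau]$ with $\rho(\Phi_w)\ge c_N$. By (\ref{eq:chi}), $|\chi_k(\Phi_w)|\ge(c_N/2)^N$ for some $k$. The walk contains a cycle, and hence a subsystem with $\delta_i\ge\delta_{\mathcal G}$. Apply (\ref{eq:shorten}) to one visit to that subsystem. Shortening this visit by at most $rm$ gives a signal $w'$ with $|\chi_k(\Phi_{w'})|>2^N$, so $\rho(\Phi_{w'})>1$. But $w'$ is $N$-simple and lies in $\Smin[\tper]$, a contradiction.

For complete $\mathcal G$, apply Theorem~\ref{th:cycle} to a single loop labelled by all $A_i^t$ with $t\ge\tau$. The same argument, with $\delta$, gives a product of at most $N$ powers with spectral radius above $1$. It must involve two different subsystems. Merging cyclically adjacent powers of the same matrix gives the required periodic signal.
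\end{proof}

Examples~\ref{ex:N} and~\ref{ex:delta} show that the number $N$ and the order $1/\delta$ are optimal for every $N\ge2$.

\subsection{Small stability margins}

Only finitely many closed walks are $N$-simple. This allows an exact asymptotic analysis, even when eigenvalues collide and eigenvector matrices degenerate.

\begin{theorem}
\label{th:law}
Let the $A_i(\epsilon)$ be analytic at $\epsilon=0$ and Schur stable for small $\epsilon>0$, and suppose that $\delta\to0$ as $\epsilon\downarrow0$. For every digraph $\mathcal G$ there are $\nu,\nu'\ge0$, with $\nu'=0$ if $\nu=0$, such that
\[
\delta\,\tmin=\nu L+\nu'\ln L+O(1)\qquad(\epsilon\downarrow0).
\]
\end{theorem}
\begin{proof}
Constants here may depend on the family. By Puiseux's theorem, after replacing $\epsilon$ by a power we may assume that all eigenvalues are analytic. Then $\delta$ is analytic too, and is comparable to a power of $\epsilon$.

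Let $F(\tau)$ be the supremum of $|\chi_k(\Phi_w)|$ over all $k$ and all $N$-simple $w\in\Smin[\tau]$. By (\ref{eq:chi}) and Theorem~\ref{th:cycle}, stability on $\Smin[\tau]$ fails if $F(\tau)>2^N$ and holds if $F(\tau)<(c_N/2)^N$. We will find finitely many triples $(m,l,a)$, with $l\ge0$ and $a\ge1$, such that uniformly for $u=\delta\tau\in[1,L^2]$,
\begin{equation}
\label{eq:F}
cH\le F(\tau)\le CH+o(1),\qquad H=\max_{(m,l,a)}\delta^{-m}u^le^{-au}.
\end{equation}
Here $H=0$ if there are no triples.

This proves the theorem. If no triple has $m>0$, a large constant $u$ gives stability. Otherwise, let $(\nu,\nu')$ be the lexicographic maximum of $(m/a,l/a)$, and take $u=\nu L+\nu'\ln L+s+o(1)$. Then (\ref{eq:F}) gives stability for a large positive constant $s$, and instability for a large negative one.

To prove (\ref{eq:F}), fix $k$ and an $N$-simple closed walk. Put $D_j=\Lambda^kA_{i_j}$ and
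\[
f=\tr(D_n^{t_n}\cdots D_1^{t_1}).
\]
All suprema below are over $t_1,\dots,t_n\ge\tau$.

\emph{Step 1: separating the eigenvalues.} Let $D$ be one of the $D_j$. Call an eigenvalue \emph{slow} if $1-|\lambda|=O(\delta)$. By analyticity, the others satisfy $1-|\lambda|\ge c\delta/\epsilon$. Group the slow eigenvalues into clusters by the relation $\lambda-\lambda'=O(\epsilon\delta)$. A cluster is at distance at least $c\delta$ from the rest of the spectrum. Its spectral projection $E$ is meromorphic in $\epsilon$.

Count eigenvalues with multiplicity, and put
\[
b(z)=\prod_{\zeta\text{ outside the cluster}}\frac{z-\zeta}{1-\bar\zeta z}.
\]
The Taylor coefficients of each factor have total modulus at most $3$. For $\lambda$ in the cluster,
\[
|1-\bar\zeta\lambda|\le1-|\lambda|^2+|\lambda-\zeta|\le C|\lambda-\zeta|,
\]
so $|b(\lambda)|\ge c$. The Cayley--Hamilton identity on the range and on the kernel of $E$ gives
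\[
E=I-\prod_{\lambda\text{ in the cluster}}\big(I-b(D)/b(\lambda)\big).
\]
Hence $E=\sum_{s\ge0}\gamma_sD^s$ with $\sum_s|\gamma_s|\le C$.

For a choice $\alpha$ of one cluster at each step, let
\[
f_\alpha=\tr(D_n^{t_n}E_n\cdots D_1^{t_1}E_1).
\]
We have just shown that $\sup|f_\alpha|\le C\sup|f|$. By Newton interpolation, $\|D^tE\|\le\epsilon^{-C}$ for all $t$. For $t\ge1/\delta$, the part of $D^t$ outside all clusters has norm at most $\epsilon^{-C}t^Ce^{-c\delta t/\epsilon}$, which is smaller than every power of $\epsilon$. Therefore
\[
\sup|f|\le\sum_\alpha\sup|f_\alpha|+o(1).
\]

\emph{Step 2: expansion within the clusters.} Write the eigenvalues in a cluster as $\lambda(1+\delta y_h)$, where $\lambda$ is one of them and the $y_h=O(\epsilon)$ are analytic. Newton interpolation gives
\[
D^tE=\lambda^t\sum_h\Delta_h(\delta t,\epsilon)Z_h(\epsilon).
\]
Here the matrices $Z_h$ are meromorphic, and $\Delta_h(v,\epsilon)$ is the divided difference of $y\mapsto(1+\delta y)^{v/\delta}$ at $y_0,\dots,y_h$. It is holomorphic for $v\in\mathbb C$ and small complex $\epsilon$. Bounding it by the $h$th derivative gives $|\Delta_h|\le C(1+|v|)^he^{C|\epsilon v|}$.

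With $\mathbf u=(\delta t_1,\dots,\delta t_n)$ and some integer $p$, we obtain
\[
f_\alpha=\epsilon^{-p}g(\mathbf u,\epsilon)\prod_j\lambda_j^{t_j},\qquad
|g(\mathbf u,\epsilon)|\le C(1+|\mathbf u|)^Ce^{C|\epsilon||\mathbf u|},
\]
where $g$ is holomorphic. Discard $\alpha$ if $g\equiv0$. Otherwise, let $\epsilon^qg_q(\mathbf u)$ be the first nonzero term of its Taylor series in $\epsilon$. Cauchy's estimate on a circle of radius $c/(1+|\mathbf u|)$ shows that $g_q$ has polynomial growth, so it is a polynomial. For small $\epsilon>0$, Cauchy's estimate on the circle of radius $2\epsilon+c/(1+|\mathbf u|)$ gives
\[
|g-\epsilon^qg_q|\le C\epsilon^{q+1}(1+|\mathbf u|)^Ce^{C\epsilon|\mathbf u|}.
\]

\emph{Step 3: taking the supremum.} We have $|\lambda_j|^{t_j}=e^{-(a_j+O(\epsilon))u_j}$ with constants $a_j\ge1$. Put $a=\sum_ja_j$. Since $\epsilon L^C\to0$, uniformly for $u_j\ge u$ and $u\in[1,L^2]$,
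\[
|f_\alpha|=\epsilon^{q-p}\Big(e^{-\sum_ja_ju_j}|g_q(\mathbf u)|+o(e^{-au})\Big).
\]
Write $u_j=u+v_j$ with $v_j\in\delta\mathbb Z_{\ge0}$. On polynomials $P$ of bounded degree, $\sup_{\mathbf v}e^{-\sum_j a_jv_j}|P(\mathbf v)|$ is comparable to the largest coefficient of $P$, uniformly for small $\delta$. For $P(\mathbf v)=g_q(u+v_1,\dots,u+v_n)$, which is nonzero for every $u$, that coefficient is $\asymp u^l$, where $l$ is the degree in $u$. Finally, $\epsilon^{q-p}\asymp\delta^{-m}$ for some $m$. Thus $\sup|f_\alpha|\asymp\delta^{-m}u^le^{-au}$, which gives (\ref{eq:F}).
\end{proof}

For uniform damping, the leading coefficient is the one defined in Subsection~\ref{sub:jordan}.

\begin{theorem}
\label{th:jmin}
Let $A_i=e^{-\delta}B_i$ with fixed $B_i$ and $\max_i\rho(B_i)=1$. As $\delta\to0$,
\[
\delta\,\tmin=\nu_JL+\nu'\ln L+O(1)
\]
for some $\nu'\in[0,\nu_J]$. If $\nu_J>0$, it is attained on an $N$-simple closed walk, and so is rational. If the $B_i$ are non-derogatory, it is the maximum cycle ratio of $\mathcal J_1$.
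\end{theorem}
\begin{proof}
Let $\nu,\nu'$ be given by Theorem~\ref{th:law}. Define $\nu_0\le\nu_J$ like $\nu_J$, but using only $N$-simple walks. Choose $\theta\in(0,1)$ larger than the modulus of every non-peripheral eigenvalue.

For $t\ge\tau\ge N/\delta$, expand $A_i^t$ by (\ref{eq:expand}). The coefficient of a peripheral label of gain $k$ has modulus at most $\tau^ke^{-\delta\tau}$. The other coefficients are at most $C\theta^\tau$. Multiply the labels by these bounds. There are finitely many $N$-simple labelled walks, each of length at most $MN$, so (\ref{eq:use}) gives
\[
R(\tau)\le C\max\{\tau^{\nu_0}e^{-\delta\tau},\ \tau^N\theta^{\tau/(MN)}\}.
\]
It follows that $\delta\tmin\le\nu_0(L+\ln L)+C$.

Now take a peripheral labelled walk with nonzero trace and mean gain $g>0$. Given $\eta>0$, apply Lemma~\ref{lem:grow} with all $x_j\in(1,1+\eta)$ and $\tau=\lfloor gL/((1+2\eta)\delta)\rfloor$. We obtain $w\in\Smin[\tau]$ with
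\[
\ln\rho(\Phi_w)\ge ng\ln\tau-n(1+\eta)\delta\tau-C,
\]
which is positive for small $\delta$. Hence $\nu\ge g$, and $\nu_J\le\nu\le\nu_0\le\nu_J$. The upper bound then gives $\nu'\le\nu_J$. The last assertion is Lemma~\ref{lem:jordan}.
\end{proof}

\subsection{Bimodal case}

For two subsystems of dimension $N\le3$, Theorem~\ref{th:min} involves only the products $A_2^tA_1^s$. For two maximally defective subsystems of any dimension, the cycle ratio has a closed form.

Let each of $B_1,B_2$ be similar to a single Jordan block with eigenvalue $1$. For $1\le a,b\le N$ put $V_a=\ker(B_1-I)^a$ and $W_b=\ker(B_2-I)^b$, and define
\[
\phi(a)=\min\{b:V_a\subseteq W_b\},\qquad\psi(b)=\min\{a:W_b\subseteq V_a\}.
\]

\begin{corollary}
\label{cor:bimodal}
For such a pair,
\[
\nu_J=\tfrac12\max\{\phi(a)-a+\psi(b)-b:\ b\le\phi(a),\ a\le\psi(b)\}.
\]
\end{corollary}
\begin{proof}
Number each chain starting from its eigenvector. A switching edge from level $a$ of $B_1$ ends at a level at most $\phi(a)$. Level $\phi(a)$ itself can be reached, possibly after further chain edges. The same holds for $B_2$ and $\psi$. So each admissible pair $(a,b)$ gives a cycle with two switchings and at least the stated gain.

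Conversely, let a cycle leave $B_1$ at levels $a_1,\dots,a_n$ and $B_2$ at levels $b_1,\dots,b_n$. Then $b_s\le\phi(a_s)$ and $a_{s+1}\le\psi(b_s)$ cyclically, and the gain is at most
\[
\sum_s\big(\phi(a_s)-a_s+\psi(b_s)-b_s\big).
\]
Sort both sequences increasingly. The sum is unchanged. Since $\phi$ and $\psi$ are nondecreasing, every sorted pair $(a_s,b_s)$ is admissible.
\end{proof}

Thus $\nu_J=0$ when the two flags coincide, $\nu_J\ge1$ when they differ, and $\nu_J=N-1$ when they are in general position.

\section{Average Dwell Time Computation}
\label{sec:ave}

Under an average constraint, the growth gained along a periodic signal can be spent on waiting in the slowest subsystem. This leads to the cycle mean
\[
\bar\tau=\max\Big\{\frac{T(w)+\delta^{-1}\ln\rho(\Phi_w)}{n(w)}:\ w\text{ is $N$-simple},\ \rho(\Phi_w)\ge1\Big\}.
\]
The set is finite because the subsystems are stable. We put $\bar\tau=0$ if it is empty.

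The upper bounds below use the following observation. Let $0<\beta<\delta$, and label the edges leaving $i$ by $e^{\beta t}A_i^t$, $t\ge1$. If the growth rate is less than $Q$, with $Q\ge1$, then $\|x(t)\|\le\Gamma e^{-\beta t}Q^{N_\sigma(t)}\|x(0)\|$ for some $\Gamma$. Hence
\begin{equation}
\label{eq:adt}
\tave\le\beta^{-1}\ln Q .
\end{equation}

\begin{theorem}
\label{th:ave}
There is a constant $C_N$, depending only on $N$, such that for all Schur stable subsystems and every digraph,
\[
\tave\le\bar\tau+C_N(1+1/\delta).
\]
If $\mathcal G$ is strongly connected, and the $A_i$ are invertible with no common nontrivial invariant subspace in $\mathbb R^N$, then also $\tave\ge\bar\tau$.
\end{theorem}
\begin{proof}
For the upper bound, constants depend only on $N$. Put $\tau_1=\bar\tau+r+1/\delta$ and $m=\lfloor\tau_1/r\rfloor\ge\tau_1/(2r)$. Write $\Psi_w=e^{\delta T(w)}\Phi_w$. If $w'$ is $N$-simple with $n$ dwell times, all at most $\tau_1$, then
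\[
\rho(\Psi_{w'})\le e^{n\delta\tau_1}.
\]
This is immediate if $\rho(\Phi_{w'})<1$, and follows from the definition of $\bar\tau$ otherwise.

Now let $w$ be any $N$-simple signal. For each $k$, apply (\ref{eq:shrink}) to each dwell time in $\chi_k(\Psi_w)$ in turn. This reduces all of them to at most $rm\le\tau_1$. By (\ref{eq:chi}),
\[
\rho(\Psi_w)\le2^{N+1}e^{n\delta\tau_1}\prod_j\Big(1+\frac{4rt_j}{\tau_1}\Big)^r\le(Ce^{\delta\tau_1})^n\,e^{T(w)/(2\tau_1)}.
\]
Take $\beta=\delta-1/(2\tau_1)\ge\delta/2$. Then (\ref{eq:use}) and (\ref{eq:adt}) give
\[
\tave\le\frac{\delta\tau_1+C}{\beta}=\tau_1+\frac{C+1/2}{\beta},
\]
which is the upper bound.

For the lower bound, let $w$ attain $\bar\tau$ and let $0<\tau<\bar\tau$. If $\rho(\Phi_w)=1$, then $w$ itself lies in $\Save[\tau,n(w)]$, and we are done. Otherwise choose $h>0$ with
\[
\delta h<\ln\rho(\Phi_w),\qquad T(w)+h>n(w)\tau .
\]

A \emph{connector} from $i$ to $j$ is a finite piece of signal that can follow subsystem $i$ and precede subsystem $j$. By invertibility, $I$ lies in the span of the positive powers of each $A_l$. By strong connectivity, any sequence of nodes is a subsequence of some connector. Hence the transition matrices $U$ of the connectors from $i$ to $j$ span the algebra generated by all $A_l$. Irreducibility shows that for nonzero real matrices $X,Y$, some connector has $YUX\ne0$. By compactness, there are finitely many connectors and $\kappa>0$ such that $\max_U\|YUX\|\ge\kappa\|Y\|\|X\|$ for all $X,Y$.

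Build a signal from blocks. Each block consists of $q$ periods of $w$, a connector, a stay of length $\lceil qh\rceil$ in a subsystem with $\delta_i=\delta$, and another connector. Choose the connectors successively by the preceding inequality. From one run of $w$ to the next, the norm of the transition matrix is multiplied by at least
\[
\kappa^2\rho(\Phi_w)^qe^{-\delta(qh+1)}.
\]
A block has $qn(w)+O(1)$ switchings and length at least $q(T(w)+h)$. For large $q$, the signal therefore lies in some $\Save[\tau,N_0]$ and has an unbounded solution.
\end{proof}

For uniform damping, neither irreducibility nor connectivity is needed, and the second coefficient is determined as well.

\begin{theorem}
\label{th:jave}
Let $A_i=e^{-\delta}B_i$ with fixed $B_i$ and $\max_i\rho(B_i)=1$. As $\delta\to0$,
\[
\delta\,\tave=\mu_J(L+\ln L)+O(1).
\]
If $\mu_J>0$, it is attained on an $N$-simple closed walk. If the $B_i$ are invertible and non-derogatory, it is the maximum cycle ratio of $\mathcal J$.
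\end{theorem}
\begin{proof}
Define $\mu_0\le\mu_J$ using only $N$-simple walks. Put $\eta=\delta/L$ and $\beta=\delta-\eta$. In the expansion (\ref{eq:expand}) of $e^{\beta t}A_i^t=e^{-\eta t}B_i^t$, a label of gain $k$ has a coefficient of modulus at most $C\eta^{-k}$. By (\ref{eq:use}), the growth rate is at most $C\eta^{-\mu_0}$. Then (\ref{eq:adt}) gives
\[
\delta\tave\le\frac{\mu_0(L+\ln L)+C}{1-1/L}=\mu_0(L+\ln L)+O(1).
\]

Conversely, take a labelled walk with nonzero trace and mean gain $g>0$. Apply Lemma~\ref{lem:grow} with $\sum_{j\in S}x_j=n$. It gives a periodic signal with
\[
n\tau\le T(w)\le n\tau+nN,\qquad\rho(\Phi_w)\ge c\,\tau^{ng}e^{-n\delta\tau}.
\]
The signal lies in $\Save[\tau,n]$. It is unstable when $\delta\tau=g(L+\ln L)-C$ with $C$ large. Comparison with the upper bound gives $g\le\mu_0$, so $\mu_J=\mu_0$. If $\mu_0>0$, taking $g=\mu_0$ gives the matching lower bound.
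\end{proof}

\begin{remark}
The destabilizing signals above satisfy the switching bound on every interval, with a suitable $N_0$. Both theorems therefore also hold for the definition of average dwell time in \cite{HM}.
\end{remark}

\subsection{Bimodal case}

For the pairs in Corollary~\ref{cor:bimodal}, every label is peripheral, so $\mu_J=\nu_J$. The relative position of the two flags thus determines $\tave$ up to $O(1/\delta)$.

\section{Illustrative Examples}
\label{sec:ex}

The first two examples prove sharpness for every $N\ge2$. They use a \emph{star}, in which a hub is joined in both directions to every other node. Removing the hub and allowing all switchings gives the same conclusions for the complete digraph.

\begin{example}
\label{ex:N}\normalfont
Put $\frac12I$ at the hub, and let
\[
A_k=\tfrac12(I+h\,e_{k+1}e_k^T),\qquad k\in\mathbb Z/N\mathbb Z,\quad h\ge4.
\]
Any $N-1$ of the $A_k$ are triangular in a common ordering of the basis. So every periodic signal with fewer than $N$ visits to the hub is stable. Now visit $A_1,\dots,A_N$ in order through the hub, with all dwell times equal to $\tau$. Then $\Phi_w$ is nonnegative, and its $(1,1)$ entry is at least $(4^{-\tau}h)^N$. Both $\tmin$ and $\tave$ are therefore at least $\lfloor\log_4h\rfloor$, while $\delta=\ln2$. Theorems~\ref{th:min} and~\ref{th:ave} fail with $N-1$ visits, whatever the constant. The matrices $e_{k+1}e_k^T$ on a single loop show the same for Theorem~\ref{th:cycle}.
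\end{example}

\begin{example}
\label{ex:delta}\normalfont
Choose $\gamma>1$ with $(\gamma-1)\gamma^{N-1}\le1$. For $i,j\in\mathbb Z/(N+1)\mathbb Z$, let $g_{ji}$ be $1$, $-\gamma$, $\gamma-1$ when $j-i$ is $0$, $1$, $2$, respectively, and $0$ otherwise. This matrix has zero row sums, so $g_{ji}=y_j^Tx_i$ for some vectors in $\mathbb R^N$. Take $A_i=e^{-\delta}x_iy_i^T$, with $e^{-\delta}I$ at the hub.

Here $\rho(\Phi_w)$ is $e^{-\delta T(w)}$ times the product of the $|g_{ji}|$ over consecutive outer nodes. A closed sequence of at most $N$ outer nodes is either constant or has a step other than $0$ and $1$. In both cases the product is at most $1$, so $\tper=1$. The full tour has product $\gamma^{N+1}$, so $\tmin>\ln\gamma/(2\delta)$.
\end{example}

\begin{example}\normalfont
Let $N=6$. Let $B_1$ and $B_2$ be unipotent with Jordan chains $(e_1,\dots,e_6)$ and $(e_2,e_3,e_1,e_6,e_4,e_5)$. Then
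\[
\phi=(3,3,3,5,6,6),\qquad\psi=(2,3,3,6,6,6).
\]
Corollary~\ref{cor:bimodal} gives $\nu_J=3/2$, so $\tmin\sim\tave\sim\frac32L/\delta$. With these chains and a common Jordan scaling parameter, the method of \cite{IK} gives at least $(2+o(1))L/\delta$. Requiring each subsystem to contract the Euclidean norm, as in \cite{Morse}, gives $(5+o(1))L/\delta$.
\end{example}

\begin{example}\normalfont
On the one-sided ring with three nodes, take $B_1=U$, $B_2=U^{-1}$ and $B_3=W$, where
\[
U=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad W=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
One lap has the matrix $e^{-\delta(t_1+t_2+t_3)}W^{t_3}U^{t_1-t_2}$. For dwell times at least $\tau$, its norm is at most $C\delta^{-1}e^{-3\delta\tau}$. Its spectral radius has this order when $t_2=\tau$, $t_1=\tau+\lceil1/\delta\rceil$ and $t_3\in\{\tau,\tau+1\}$ is odd. Hence $\nu_J=\mu_J=1/3$, and
\[
\delta\tmin=\tfrac13L+O(1),\qquad\delta\tave=\tfrac13(L+\ln L)+O(1).
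\]
So $\nu'$ can be smaller than $\nu_J$, and the two dwell times can differ in their second term.
\end{example}

\section{Conclusion}
\label{sec:conc}

In dimension $N$, the closed walks with at most $N$ visits to each node play the role that cycles play for scalar weights. They determine the minimum dwell time with an error that does not grow with the digraph or with the conditioning of the eigenvectors. For uniformly damped, invertible, non-derogatory subsystems, the maximum cycle ratio gives the exact leading coefficients of both dwell times once the switching graph is replaced by the Jordan graph.

Three limitations remain. The constant $c_N$ comes from compactness. The effective inequality of \cite{Br}, used in place of Lemma~\ref{lem:bochi}, gives explicit constants at the price of polynomially many visits, but we have no useful bound for exactly $N$ visits. Next, the number of $N$-simple walks can be exponential in $M$, so Theorems~\ref{th:min} and~\ref{th:ave} are not by themselves fast algorithms. Finally, a non-asymptotic formula for the average dwell time of reducible systems is left open.

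\end{document}
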